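\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{problem}{Problem}
\newcommand{\Jmin}{\underline{\lambda}}
\newcommand{\Jmax}{\overline{\lambda}}
\newcommand{\D}{\mathcal{D}}

\title{A Short Proof of Local Hovering Stability for Geometric Control of
Aerial Vehicles with Spurious Forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On many aerial vehicles, a control moment also produces a force that the
thrust cannot cancel. Orelli, Mizzoni and Franchi gave gain conditions under
which a geometric controller makes hovering locally exponentially stable
despite such \emph{spurious forces}. We give a short proof of their theorem in
their setting: one moment-free thrust direction, full moment authority, scalar
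gains, a non-vertical heading and no input saturation. Two first-order
estimates at the equilibrium yield the same conclusions under a condition that
is weaker than theirs, once a misprinted coefficient is corrected. Some
weakening is necessary, since we also show that no gains satisfy the original
conditions, with or without the correction. If the attitude part of the
Lyapunov function is suitably weighted, the new condition can be met on every
vehicle of the class by slowing down the position loop.
\end{abstract}

\section{Introduction}
Multirotor vehicles are usually flown with two nested loops. A position loop
requests a force, and an attitude loop turns the thrust towards it. The
standard analysis of this scheme assumes that moments can be produced without
any net force. With tilted propellers, or after the loss of a rotor, this may
be false, and every attitude correction then disturbs the position.

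Table~\ref{tab:comparison} lists the closest results. Lee \emph{et
al.}~\cite{Lee} analyzed geometric tracking without spurious forces. Lopez
\cite{Lopez} recently streamlined the analysis of that model by means of
sliding variables, for a controller that feeds forward the desired angular
velocity and acceleration. Treating moment-induced forces as a perturbation
goes back to Hauser \emph{et al.}~\cite{Hauser} and to Koo and
Sastry~\cite{Koo}. The controller studied here, which has no such feedforward,
was introduced and tested by Michieletto \emph{et al.}~\cite{Mic17,Mic18}. A
related controller is proved stable in~\cite{Mic20} under additional
assumptions on the actuation.

Orelli, Mizzoni and Franchi~\cite[Theorem~1]{OMF} state that, under explicit
gain conditions, the controller of~\cite{Mic17} makes hovering locally
exponentially stable, and that a sublevel set of a given Lyapunov function is
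forward invariant. Their proof uses six lemmas, including a closed formula for
the desired angular velocity and term-by-term estimates over a whole operating
domain. We know of no other proof.

\begin{table}[t]
\centering
\caption{Closest results on geometric control.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\columnwidth}{l c X}
\hline
\textbf{Work} & \textbf{Spurious forces} & \textbf{Result}\\
\hline
\cite{Lee,Lopez} & No & Exponential tracking, with feedforward\\
\cite{Mic17,Mic18} & Yes & Hovering, shown experimentally\\
\cite{OMF} & Yes & Local exponential stability, under conditions shown here to
be infeasible\\
This work & Yes & Same conclusion, under a feasible condition\\
\hline
\end{tabularx}
\end{table}

We work with the model and the scalar gains of~\cite{OMF}. Our main
contribution is a short proof of its conclusions under a positivity condition
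on a single quadratic form (Theorem~\ref{thm:local}). The theorem
of~\cite{OMF} follows by comparing coefficients, once one misprint is
corrected (Theorem~\ref{thm:OMF}).

We also show, in a few lines, that the hypotheses of~\cite{OMF} contradict
each other, with or without the misprint (Proposition~\ref{prop:empty}). This
alone is a complete proof of the theorem exactly as printed, but it certifies
no vehicle. For that reason we keep Theorem~\ref{thm:local} independent of it,
and verify that its condition can be met on every vehicle of the class
(Proposition~\ref{prop:feasible}).

As for the method, the theorem is local, so only the quadratic part of the
Lyapunov derivative matters. This is the classical principle of first
approximation~\cite[Ch.~4]{Khalil}. The two loops interact through just two
signals, and a linear bound on each leaves two products to be dominated. The
formula for the desired angular velocity, the spectral analysis of the
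attitude kinematics and the domain-wide estimates all become unnecessary. The
Lyapunov function and the reduction to error norms are those
of~\cite{Lee,OMF}. The weight that we add is the composite-function device of
Saberi and Khalil~\cite{Saberi}, and time-scale separation was applied to VTOL
vehicles by Bertrand \emph{et al.}~\cite{Bertrand}.

Section~\ref{sec:model} recalls the model and the controller,
Section~\ref{sec:analysis} contains the proofs, and
Section~\ref{sec:conclusions} concludes. The Appendix records the attitude
identities that we use.

\section{Canonical Model and Control Law}\label{sec:model}

\subsection{Canonical Model}
The vehicle has position $p$, velocity $v$, attitude $R\in\mathrm{SO}(3)$ and
body angular velocity $\Omega$. Following~\cite{OMF}, it obeys
\begin{equation}\label{eq:model}
\begin{aligned}
\dot p&=v, & m\dot v&=-mge_3+R(au_f+Bu_\tau),\\
\dot R&=R\Omega^\times, & J\dot\Omega&=-\Omega\times J\Omega+Cu_\tau,
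\end{aligned}
\end{equation}
with unconstrained inputs $u_f\in\mathbb R$ and $u_\tau\in\mathbb R^3$. Here
$m,g>0$ and $\Omega^\times y=\Omega\times y$. The inertia $J\succ0$ has
extreme eigenvalues $\Jmin\le\Jmax$.

\subsection{Actuation Properties}
We assume that $a\in\mathbb R^3$ is nonzero and that
$C\in\mathbb R^{3\times3}$ is invertible. The preferential direction is
$d=a/\|a\|$. The matrix $B\in\mathbb R^{3\times3}$, which generates the
spurious force, is arbitrary. We set
$\gamma=\sigma_{\max}(B)/\sigma_{\min}(C)$, so that $\|BC^{-1}\|\le\gamma$.

\subsection{Control Law}
Fix a position $p_r$, a unit heading $r$ with $|r^\top e_3|<1$, and gains
$k_p,k_v,k_R,k_\Omega>0$. With $e_p=p-p_r$, the requested force is
\[
f_r=mge_3-k_pe_p-k_vv .
\]
Let $w_3=f_r/\|f_r\|$, let $w_1$ be the normalized projection of $r$ onto
$w_3^\perp$, and let $w_2=w_3\times w_1$. The desired attitude is
$R_d=[w_1\ w_2\ w_3]R_b$, where $R_b$ is a constant rotation with $R_bd=e_3$.
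In particular $f_r=\|f_r\|R_dd$. Define $E=R_d^\top R$ and
$e_R^\times=\frac12(E-E^\top)$. The inputs are
\begin{equation}\label{eq:law}
\begin{gathered}
\tau_r=\Omega\times J\Omega-k_Re_R-k_\Omega\Omega,\qquad
u_\tau=C^{-1}\tau_r,\\
u_f=a^\top(R^\top f_r-Bu_\tau)/\|a\|^2 .
\end{gathered}
\end{equation}

\section{Stability Analysis}\label{sec:analysis}
When the rotation angle of $E$ is less than $\pi/2$, the vector $e_R$ is a
smooth coordinate for $E$ (see the Appendix). We therefore use the state
$x=(e_p,v,e_R,\Omega)$ and write
\[
z=(z_1,z_2,z_3,z_4)=(\|e_p\|,\|v\|,\|e_R\|,\|\Omega\|).
\]
As in~\cite{OMF}, the analysis domain is
\[
\D=\{x:\ z_1\le\bar p,\ z_2\le\bar v,\ z_3\le\bar e,\ z_4\le\bar\Omega\}.
\]
The four bounds are positive and $\bar e<1$. They are small enough that
$\underline f:=mg-k_p\bar p-k_v\bar v>0$ and $|r^\top w_3|\le\delta$ on $\D$,
for some $\delta\in(0,1)$. The closed loop is then smooth on $\D$.

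\begin{problem}
Find gain conditions under which $x=0$ is locally exponentially stable
for~\eqref{eq:model}--\eqref{eq:law}, together with a forward invariant
estimate of its region of attraction.
\end{problem}

Let $P=I-(Rd)(Rd)^\top$ and $\Omega_d^\times=R_d^\top\dot R_d$. Since
$Rau_f=(I-P)(f_r-RBu_\tau)$, the closed loop reads
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot e_p&=v, & m\dot v&=-k_pe_p-k_vv+\Delta,\\
\dot E&=E\Omega^\times-\Omega_d^\times E, &
J\dot\Omega&=-k_Re_R-k_\Omega\Omega,
\end{aligned}
\end{equation}
where\footnote{In~\cite{OMF} the projector in the second term is written with
$R_d$ in place of $R$. We use only $\|P\|\le1$ in that term, so the proofs
apply to both versions.}
\[
\Delta=-Pf_r+PRBC^{-1}\tau_r .
\]
These are two proportional--derivative loops, coupled only through the force
error $\Delta$ and the desired angular velocity $\Omega_d$.

\subsection{Force Error and Desired Angular Velocity}
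Set $\alpha_0=1/\bigl(m^2g\sqrt{1-(r^\top e_3)^2}\bigr)$ and define the linear
forms
\begin{align*}
\ell(z)&=(mg+\gamma k_R)z_3+\gamma k_\Omega z_4,\\
h(z)&=\alpha_0\bigl(k_pk_vz_1+|k_v^2-mk_p|z_2+k_v\ell(z)\bigr).
\end{align*}

\begin{lem}\label{lem:coupling}
As $x\to0$,
\[
\|\Delta\|\le\ell(z)+O(\|x\|^2),\qquad \|\Omega_d\|\le h(z)+O(\|x\|^2).
\]
In particular, $x=0$ is an equilibrium of~\eqref{eq:loop}.
\end{lem}

\begin{proof}
Since $PRd=0$ and $E=I+e_R^\times+O(z_3^2)$,
\begin{align*}
\|Pf_r\|&=\|f_r\|\,\|P(R_dd-Rd)\|\\
&\le\|f_r\|\,\|d-Ed\|\le mg\,z_3+O(\|x\|^2).
\end{align*}
Together with $\|\tau_r\|\le k_Rz_3+k_\Omega z_4+O(\|x\|^2)$, this gives the
first bound.

Let $\omega=\sum_i\omega_iw_i$ be the angular velocity of the frame
$(w_1,w_2,w_3)$, so that $\dot w_i=\omega\times w_i$ and
$\|\omega\|=\|\Omega_d\|$. By construction
$r=w_1\cos\varphi+w_3\sin\varphi$ with $\cos\varphi>0$. Differentiating
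$r^\top w_2=0$ gives
\[
0=\omega^\top(w_2\times r)=\omega_1\sin\varphi-\omega_3\cos\varphi .
\]
Since $\omega_1^2+\omega_2^2=\|\dot w_3\|^2$, it follows that
\[
\|\Omega_d\|\le\frac{\|\dot w_3\|}{\cos\varphi}
\le\frac{\|\dot f_r\|}{\|f_r\|\cos\varphi}
=\bigl(\alpha_0+O(\|x\|)\bigr)\|m\dot f_r\| .
\]
Finally, \eqref{eq:loop} gives
$m\dot f_r=k_pk_ve_p+(k_v^2-mk_p)v-k_v\Delta$, so the first bound implies the
second.
\end{proof}

\subsection{Candidate Lyapunov Function}
For $c_1,c_2\ge0$ and $\mu>0$, let $V_\mu=V_1^{\rm p}+\mu V_2^{\rm a}$, with
position and attitude parts
\begin{align*}
V_1^{\rm p}&=\tfrac12m\|v\|^2+\tfrac12k_p\|e_p\|^2+c_1e_p^\top v,\\
V_2^{\rm a}&=\tfrac12\Omega^\top J\Omega+k_R\Psi+c_2e_R^\top\Omega,
\end{align*}
where $\Psi=\frac12\operatorname{Tr}(I-E)$. The function $V$ of~\cite{OMF} is
the case $\mu=1$. Define
\begin{align*}
q_1&=\tfrac{c_1k_p}{m}z_1^2-\tfrac{c_1k_v}{m}z_1z_2+(k_v-c_1)z_2^2,\\
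q_2&=\tfrac{c_2k_R}{\Jmax}z_3^2-\tfrac{c_2k_\Omega}{\Jmin}z_3z_4
     +(k_\Omega-c_2)z_4^2,
\end{align*}
and
\begin{equation}\label{eq:Q}
Q_\mu=q_1-\bigl(\tfrac{c_1}{m}z_1+z_2\bigr)\ell
      +\mu\bigl[q_2-(k_Rz_3+c_2z_4)h\bigr].
\end{equation}

\begin{lem}\label{lem:Vdot}
Along~\eqref{eq:loop}, $\dot V_\mu\le-Q_\mu(z)+O(\|x\|^3)$ as $x\to0$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:coupling}, $\Omega_d=O(\|x\|)$. Differentiating and
using~\eqref{eq:kin} of the Appendix, we obtain
\begin{align*}
\dot V_1^{\rm p}={}&-\tfrac{c_1k_p}{m}\|e_p\|^2-\tfrac{c_1k_v}{m}e_p^\top v
   -(k_v-c_1)\|v\|^2\\
 &+\bigl(\tfrac{c_1}{m}e_p+v\bigr)^\top\Delta,\\
\dot V_2^{\rm a}={}&-c_2e_R^\top J^{-1}(k_Re_R+k_\Omega\Omega)
   -(k_\Omega-c_2)\|\Omega\|^2\\
 &-(k_Re_R+c_2\Omega)^\top\Omega_d+O(\|x\|^3).
\end{align*}
By Cauchy--Schwarz, the first lines of these two expressions are at most
$-q_1$ and $-q_2$. Lemma~\ref{lem:coupling} bounds the remaining terms by the
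two products in~\eqref{eq:Q}, up to $O(\|x\|^3)$.
\end{proof}

\subsection{Stability of the Error System}

\begin{thm}\label{thm:local}
Let $\mu>0$, and suppose that
\begin{equation}\label{eq:c}
0\le c_1<\sqrt{mk_p},\qquad 0\le c_2<\sqrt{\Jmin k_R},
\end{equation}
and that $Q_\mu(z)>0$ for every nonzero $z$ with nonnegative entries. Then,
for all sufficiently small $c>0$, the set
\[
\D_0=\{x\in\D:\ V_\mu(x)\le c\}
\]
is forward invariant for~\eqref{eq:loop}. The origin is locally exponentially
stable, and $\D_0$ lies in its region of attraction.
\end{thm}

\begin{proof}
By~\eqref{eq:c} and $\frac12z_3^2\le\Psi\le z_3^2$, there are $b_1,b_2>0$ such
that $b_1\|x\|^2\le V_\mu\le b_2\|x\|^2$ on $\D$. By homogeneity and
compactness, $Q_\mu(z)\ge2\kappa\|x\|^2$ for some $\kappa>0$.
Lemma~\ref{lem:Vdot} therefore gives a ball $\{\|x\|\le\rho\}\subset\D$ on
which
\[
\dot V_\mu\le-\kappa\|x\|^2\le-(\kappa/b_2)V_\mu .
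\]
If $0<c<b_1\rho^2$, then $\D_0$ lies inside this ball and $V_\mu>c$ on its
boundary. A solution starting in $\D_0$ thus cannot reach that boundary. It
exists for all $t\ge0$, remains in $\D_0$, and satisfies
$\|x(t)\|\le\sqrt{b_2/b_1}\,e^{-\kappa t/(2b_2)}\|x(0)\|$.
\end{proof}

\subsection{The Original Gain Conditions}
To state the theorem of~\cite{OMF}, put
\begin{gather*}
\alpha=\Bigl(1+\frac{\delta}{1-\delta^2}\Bigr)\frac1{m\underline f},\qquad
\beta=\Jmax\,\bar\Omega,\\
F=mg+\gamma k_R,\qquad G=\gamma(\beta+k_\Omega).
\end{gather*}
We have $\underline f\le mg$, $|r^\top e_3|\le\delta$ and
$(1-\delta^2)^{-1/2}\le(1-\delta^2)^{-1}\le1+\delta/(1-\delta^2)$. Hence
\begin{equation}\label{eq:alpha}
\alpha\ge\alpha_0\ge1/(m^2g).
\end{equation}
The matrices of~\cite{OMF} are
\begin{align*}
W_1&=\begin{bmatrix}
\frac{c_1k_p}{m}(1-\bar e)&-\frac{c_1k_v}{2m}(1+\bar e)\\[2pt]
-\frac{c_1k_v}{2m}(1+\bar e)&k_v(1-\bar e)-c_1\end{bmatrix},\\
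W_2&=\begin{bmatrix}
c_2k_R/\Jmax-\alpha k_vk_RF&-\sigma/2\\
-\sigma/2&k_\Omega-c_2(1+\alpha k_vG)\end{bmatrix},\\
W_{12}&=\begin{bmatrix}c_1F/m&c_1G/m\\ F+k_p\bar p&G\end{bmatrix},\\
W_{21}&=\alpha\begin{bmatrix}k_pk_v(1+\bar e)\\
|k_v^2-mk_p|+k_v^2\bar e\end{bmatrix}
\begin{bmatrix}k_R&c_2\end{bmatrix},
\end{align*}
where
\begin{equation}\label{eq:sigma}
\sigma=c_2k_\Omega/\Jmin+\alpha k_v(c_2F+k_RG).
\end{equation}
The value~\eqref{eq:sigma} is the one derived in the proof
of~\cite[Lemma~III.6]{OMF}. The statement of that lemma prints
$\gamma c_2F$ in place of $c_2F$. We cover both readings. Let
\[
N=W_{12}+W_{21},\qquad
W=\begin{bmatrix}W_1&-N/2\\-N^\top/2&W_2\end{bmatrix}.
\]
The hypotheses of~\cite{OMF} are:
\begin{enumerate}
\item[(H1)] \eqref{eq:c} holds, $W_1\succ0$ and $W_2\succ0$;
\item[(H2)] $\|N\|^2<4\lambda_{\min}(W_1)\lambda_{\min}(W_2)$.
\end{enumerate}
In~\cite{OMF}, (H1) is written as explicit bounds on $c_1$ and $c_2$. These
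are~\eqref{eq:c} together with the positivity of the diagonal entries and
determinants of $W_1$ and $W_2$, solved for $c_1$ and $c_2$. The bounds
formally allow $c_1=0$, but then $W_1$ is singular and (H2) fails.

\begin{prop}\label{prop:empty}
Under either reading of $\sigma$, conditions (H1) and (H2) never hold
together.
\end{prop}

\begin{proof}
Assume (H1) and let $\nu_i=\lambda_{\min}(W_i)>0$. The diagonal of $W_1$ gives
$c_1<k_v$ and $\nu_1\le c_1k_p/m<k_pk_v/m$.

The diagonal of $W_2$ gives $c_2>0$, so in both readings
$\sigma\ge c_2k_\Omega/\Jmax>0$. Since
$S=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]\preceq I$, we
have $W_2-\nu_2S\succeq0$. Its determinant is thus nonnegative, and
\[
2\sigma\nu_2\le\bigl(\tfrac\sigma2+\nu_2\bigr)^2
\le(W_2)_{11}(W_2)_{22}\le\frac{c_2k_Rk_\Omega}{\Jmax}\le k_R\sigma .
\]
Hence $\nu_2\le k_R/2$.

Finally, $N_{11}\ge\alpha k_Rk_pk_v$ and $N_{21}\ge mg$.
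By~\eqref{eq:alpha},
\[
\|N\|^2\ge N_{11}^2+N_{21}^2\ge2N_{11}N_{21}
\ge\frac{2k_Rk_pk_v}{m}>4\nu_1\nu_2,
\]
which contradicts (H2).
\end{proof}

\begin{thm}\label{thm:OMF}
\emph{(a)} \cite[Theorem~1]{OMF} Under (H1) and (H2), with either reading of
$\sigma$, the conclusions of Theorem~\ref{thm:local} hold for $\mu=1$.

\emph{(b)} With $\sigma$ as in~\eqref{eq:sigma}, they still hold if (H2) is
replaced by the weaker condition $W\succ0$.
\end{thm}

\begin{proof}
(b) Regard $\bar e,\bar p,\beta,\alpha$ as independent nonnegative parameters,
and let $W^\circ$ be the value of $W$ at $\bar e=\bar p=\beta=0$,
$\alpha=\alpha_0$. Expanding~\eqref{eq:Q} shows that
$Q_1(z)=z^\top W^\circ z$. Indeed, the first product yields $W_{12}$, the
second yields $W_{21}$ and the terms of $W_2$ that contain $\alpha$, and
$q_1,q_2$ yield the rest. Every entry of $W$ is nonincreasing in each of the
four parameters. So by~\eqref{eq:alpha}, $Q_1(z)\ge z^\top Wz>0$ for nonzero
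$z\ge0$, and Theorem~\ref{thm:local} applies.

(a) For $z=(y,y')\in\mathbb R^2\times\mathbb R^2$,
\[
z^\top Wz\ge\nu_1\|y\|^2-\|N\|\,\|y\|\,\|y'\|+\nu_2\|y'\|^2 .
\]
Thus (H1) and (H2) imply $W\succ0$, and for the reading~\eqref{eq:sigma} the
claim follows from (b). Proposition~\ref{prop:empty} gives a second proof,
which also covers the misprinted reading.
\end{proof}

\subsection{Admissible Gains}
It remains to check that our hypotheses, unlike (H1)--(H2), can be satisfied.

\begin{prop}\label{prop:feasible}
\emph{(a)} Fix any vehicle and heading as in Section~\ref{sec:model}, and any
$k_R,k_\Omega>0$. For all sufficiently small $\varepsilon>0$, the gains
$k_p=m\varepsilon^2$, $k_v=m\varepsilon$ satisfy the hypotheses of
Theorem~\ref{thm:local} with $\mu=\varepsilon^{-2}$ and suitable $c_1,c_2$.

\emph{(b)} Fix $m,g,a,B,C,k_p,k_v,k_R$ and a horizontal heading. If $J=jI$
with $j>0$ sufficiently small, then the hypotheses of
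Theorem~\ref{thm:OMF}(b) hold for suitable $k_\Omega,c_1,c_2,\delta$ and $\D$.
\end{prop}

\begin{proof}
(a) Fix $c_2>0$ so small that $c_2^2<\Jmin k_R$ and $q_2$ is positive
definite. Take $c_1=m\varepsilon/2$, so that~\eqref{eq:c} holds. Then
$h=\alpha_0(m^2\varepsilon^3z_1+m\varepsilon\ell)$. Substituting
$z=(\varepsilon^{-3/2}y_1,\varepsilon^{-1/2}y_2,\varepsilon y_3,
\varepsilon y_4)$ in~\eqref{eq:Q} gives
\[
Q_\mu=\tfrac m2(y_1^2-y_1y_2+y_2^2)+q_2(y_3,y_4)
      +O(\varepsilon^{1/2})\|y\|^2 ,
\]
which is positive definite for small $\varepsilon$.

(b) Fix $c_1>0$ so small that $c_1^2<mk_p$ and $q_1$ is positive definite.
Take $s=\sqrt{k_R/(2j)}$, $k_\Omega=k_R/s$ and $c_2=js$, so that
$c_2^2=jk_R/2$ and~\eqref{eq:c} holds. With
$z=(y_1,y_2,s^{-1/2}y_3,s^{1/2}y_4)$, both $\ell$ and $k_Rz_3+c_2z_4$ are
$O(s^{-1/2})\|y\|$. Hence
\[
Q_1=q_1(y_1,y_2)+k_R(y_3^2-y_3y_4+\tfrac12y_4^2)+O(s^{-1/2})\|y\|^2 ,
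\]
and $W^\circ\succ0$ for small $j$. Since $r^\top e_3=0$, we may let $\delta$
and the bounds defining $\D$ tend to zero. Then $W\to W^\circ$, so eventually
$W\succ0$, and its diagonal blocks are positive definite too.
\end{proof}

\begin{rem}
Proposition~\ref{prop:feasible}(b) shows that the Lyapunov function
of~\cite{OMF} does certify some vehicles. Feasibility is lost only in passing
from $W\succ0$ to the sufficient condition (H2).
\end{rem}

\begin{rem}
Like the statement in~\cite{OMF}, our theorems assert the existence of the
level $c$ and give no value for it. Computing one would require an explicit
bound on the cubic remainder in Lemma~\ref{lem:Vdot}, or domain-wide estimates
such as those of~\cite{OMF}.
\end{rem}

\section{Conclusions}\label{sec:conclusions}
The hovering theorem of~\cite{OMF} reduces to one first-order bound on the
force error and one on the desired angular velocity. Its original gain
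conditions cannot be met, but the short proof needs less than they ask. In the
model~\eqref{eq:model}, with scalar gains and a non-vertical heading, hovering
can be made locally exponentially stable for every coupling matrix $B$ by
choosing the position loop slow enough. Explicit regions of attraction, input
saturation and trajectory tracking are not addressed here.

\begin{thebibliography}{11}
\bibitem{OMF} S.~Orelli, M.~Mizzoni, and A.~Franchi, ``Stability analysis of
geometric control for a canonical class of underactuated aerial vehicles with
spurious forces,'' arXiv:2602.10961, 2026.
\bibitem{Lee} T.~Lee, M.~Leok, and N.~H. McClamroch, ``Geometric tracking
control of a quadrotor UAV on SE(3),'' in \emph{IEEE Conf. on Decision and
Control}, 2010.
\bibitem{Lopez} B.~T. Lopez, ``New insights into cascaded geometric flight
control: From performance guarantees to practical pitfalls,''
arXiv:2512.24377.
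\bibitem{Hauser} J.~Hauser, S.~Sastry, and G.~Meyer, ``Nonlinear control
design for slightly non-minimum phase systems: Application to V/STOL
aircraft,'' \emph{Automatica}, vol.~28, no.~4, 1992.
\bibitem{Koo} T.~J. Koo and S.~Sastry, ``Output tracking control design of a
helicopter model based on approximate linearization,'' in \emph{IEEE Conf. on
Decision and Control}, 1998.
\bibitem{Mic17} G.~Michieletto, M.~Ryll, and A.~Franchi, ``Control of
statically hoverable multi-rotor aerial vehicles and application to
rotor-failure robustness for hexarotors,'' in \emph{IEEE Int. Conf. on
Robotics and Automation}, 2017, pp.~2747--2752.
\bibitem{Mic18} G.~Michieletto, M.~Ryll, and A.~Franchi, ``Fundamental
actuation properties of multirotors: Force--moment decoupling and fail--safe
robustness,'' \emph{IEEE Trans. on Robotics}, vol.~34, no.~3, 2018.
\bibitem{Mic20} G.~Michieletto, A.~Cenedese, L.~Zaccarian, and A.~Franchi,
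``Hierarchical nonlinear control for multi-rotor asymptotic stabilization
based on zero-moment direction,'' \emph{Automatica}, vol.~117, 108991, 2020.
\bibitem{Khalil} H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice
Hall, 2002.
\bibitem{Saberi} A.~Saberi and H.~Khalil, ``Quadratic-type Lyapunov functions
for singularly perturbed systems,'' \emph{IEEE Trans. on Automatic Control},
vol.~29, no.~6, 1984.
\bibitem{Bertrand} S.~Bertrand, N.~Gu\'enard, T.~Hamel, H.~Piet-Lahanier, and
L.~Eck, ``A hierarchical controller for miniature VTOL UAVs: Design and
stability analysis using singular perturbation theory,'' \emph{Control
Engineering Practice}, vol.~19, no.~10, pp.~1099--1108, 2011.
\end{thebibliography}

\appendix[Attitude Error Coordinates]
Let $E$ be the rotation by an angle $\theta<\pi/2$ about a unit axis $n$.
Rodrigues' formula $E=I+\sin\theta\,n^\times+(1-\cos\theta)(n^\times)^2$ gives
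$e_R=n\sin\theta$ and $\Psi=1-\cos\theta$. Hence
\[
E=I+e_R^\times+\frac{(e_R^\times)^2}{1+\sqrt{1-z_3^2}},\qquad
\Psi=1-\sqrt{1-z_3^2}.
\]
So $e_R$ is a smooth coordinate ranging over the open unit ball, and
$\frac12z_3^2\le\Psi\le z_3^2$. Now suppose $\Omega_d=O(\|x\|)$. Taking the
skew part of $\dot E=E\Omega^\times-\Omega_d^\times E$ with $E=I+O(z_3)$, and
using $\dot\Psi=e_R^\top\dot e_R/\sqrt{1-z_3^2}$, we obtain
\begin{equation}\label{eq:kin}
\begin{aligned}
\dot e_R&=\Omega-\Omega_d+O(\|x\|^2),\\
\dot\Psi&=e_R^\top(\Omega-\Omega_d)+O(\|x\|^3).
\end{aligned}
\end{equation}

\end{document}
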